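# Gittins index strategies for k-wise independent arms

Claude

*Autonomous unpublished manuscript*

(dynamic allocation/limited independence/Whittle's formula)

**ABSTRACT** For independent, non-markovian arms with bounded nonnegative rewards, El Karoui and Karatzas [(1993) *Proc. Natl. Acad. Sci. USA* 90, 1232–1236] proved that index strategies are optimal and earn the amount $W$ given by Whittle's product formula. We determine how much of this survives when the arms are only $k$-wise independent. The index strategy, with ties broken in a fixed order, earns at least $c_kW$. We identify the best $c_k$ valid for all discount factors; in particular, $c_2=c_3=1/2$ and $c_4=113/144$. For a fixed discount factor $\beta$, the worst relative shortfall from $W$ is $\rho(\beta)^k$ up to factors polynomial in $k$, and no strategy has a better exponential rate. The base $\rho(\beta)$ equals $\beta/2$ for $\beta\le 2/3$ and is a different, explicit algebraic function for $\beta>2/3$. Optimality itself fails for every $k$ and $\beta$.

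## Section 1. Introduction

A decision maker faces $d$ arms and pulls one in each period. The chosen arm pays a nonnegative reward and advances by one step, while the others wait. Rewards are discounted by a factor $\beta$ per period. If the arms are independent, it is optimal to pull an arm of largest Gittins index, and the resulting value $W$ can be computed from the laws of the individual arms. Suppose we know only that every $k$ of the arms are independent. The indices and the number $W$ still make sense. How much of $W$ can then be collected?

The index theorem is due to Gittins (1), and the product formula for $W$ to Whittle (2). The theorem was extended to non-markovian arms in refs. 3 and 4, and El Karoui and Karatzas (5) proved Whittle's formula in that generality. Later work replaces independence by the conditional independence property (F4) of a multiparameter filtration (6, 7). For the filtrations of ref. 5, which are joins of filtrations trivial at time zero, (F4) still amounts to mutual independence.

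Limited independence has its own literature. Under $k$-wise independence, the probability that none of a family of events occurs is determined to within $2^{-\Omega(k)}$ (8). For equally likely events, its extreme values are studied in refs. 9–11. Estimates of this kind govern min-wise hashing (12–14). There are also prophet inequalities and contention resolution schemes under pairwise and $k$-wise independence (15–17). To our knowledge, none of this work treats discounted bandits or gives the best exponential rate for discounted products.

This note gives two sharp answers. For each $k$, we find the best fraction of $W$ that the index strategy secures uniformly in $\beta$. For each $\beta$, we find the exact exponential rate at which the shortfall vanishes as $k$ grows, and we construct examples in which no strategy improves on that rate. The extremal examples change character at $\beta=2/3$.

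Section 2 sets up the problem, and Section 3 reduces it, in both directions, to a question about products. The best constants are in Section 4 and the rate is in Section 5. Section 6 shows that optimality is lost. Proofs are deferred to Section 7.

## Section 2. The Allocation Problem and Whittle's Formula

A *problem* consists of $\beta\in(0,1)$, a bound $K<\infty$, and $d$ arms. Arm $i$ has a filtration $\{\mathcal F_i(t)\}_{t\ge0}$ with $\mathcal F_i(0)=\{\emptyset,\Omega\}$, and rewards $h_i(t+1)\in[0,K(1-\beta)]$ that are $\mathcal F_i(t)$-measurable. The problem is *$k$-wise independent* if any $k$ or fewer of the $\sigma$-fields $\mathcal F_i(\infty)$ are independent. Throughout, $k\ge2$.

A *strategy* is a random path $T$ in $\mathbf N_0^d$ that starts at $0$ and raises one coordinate by one at each step. The event that it visits $s$ and then raises coordinate $i$ must belong to $\mathcal F(s)=\bigvee_j\mathcal F_j(s_j)$. Its reward, and the value of the problem, are

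$$\mathfrak R(T)=\sum_{t\ge0}\sum_{i=1}^d\beta^t h_i(T_i(t+1))\,[T_i(t+1)-T_i(t)],\qquad \Phi=\sup_T E\,\mathfrak R(T).$$

With $\tau$ ranging over the stopping times of arm $i$, possibly infinite, put

$$M_i(t)=\operatorname*{esssup}_{\tau>t}\frac{E[\sum_{s=t}^{\tau-1}\beta^{s-t}h_i(s+1)\mid\mathcal F_i(t)]}{1-E[\beta^{\tau-t}\mid\mathcal F_i(t)]},\qquad V_i(m)=\sup_{\tau\ge0}E\Big[\sum_{t<\tau}\beta^th_i(t+1)+m\beta^\tau\Big].$$

Here $M_i(t)\in[0,K]$ is the Gittins index. Write $\underline M_i(t)=\min_{s\le t}M_i(s)$ and $\sigma_i(m)=\inf\{t:M_i(t)\le m\}$. *The index strategy* always pulls the lowest-numbered arm among those of largest current index. We denote its expected reward by $R$.

We use two results of ref. 5.

(*i*) For $m\ge0$, the time $\sigma_i(m)$ attains $V_i(m)$, and the convex function $V_i$ has right derivative $F_i(m)=E\beta^{\sigma_i(m)}$ (Section 2 and Eq. 3.5 there).

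(*ii*) If the arms are mutually independent, then $\Phi=R=W$ (Corollaries 5.1 and 5.2 there), where

$$W=K-\int_0^K\prod_{i=1}^dF_i(m)\,dm. \tag{2.1}$$

For dependent arms, Eq. 2.1 is the definition of $W$. Each $F_i$ is a distribution function on $[0,K]$. Let $X_1,\dots,X_d$ be *independent* auxiliary variables with these laws, so that $W=E\max_iX_i$. The following is a convenient form of Eq. 3.7 of ref. 5.

**LEMMA 2.1.** *For every Borel function $g\ge0$,*

$$(1-\beta)\,E\sum_{t\ge0}\beta^tg(\underline M_i(t))=Eg(X_i),\qquad E\sum_{t\ge0}\beta^th_i(t+1)\,g(\underline M_i(t))=E[X_ig(X_i)].$$

We study the worst relative shortfalls

$$\delta_k(\beta)=\sup\,(1-R/W),\qquad \delta_k^*(\beta)=\sup\,(1-\Phi/W).$$

The suprema run over all $k$-wise independent problems with discount factor $\beta$ and $W>0$, with $d$ and $K$ arbitrary. Clearly $\delta_k^*(\beta)\le\delta_k(\beta)$.

## Section 3. A Reduction to Products

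A reward of one arm is discounted by a product with one factor for each other arm. Given the first arm, these factors are $(k-1)$-wise independent. The same conditioning step appears in Indyk's analysis of min-wise hashing (13).

**PROPOSITION 3.1.** *Let $\psi:[0,1]\to[0,1]$ be nondecreasing. Suppose that every finite family of $(k-1)$-wise independent variables $Y_j\in[0,\beta]$ satisfies*

$$E\prod_jY_j\ge z\,\psi(z),\qquad\text{where } z=\prod_jEY_j. \tag{3.1}$$

*Then $R\ge W\int_0^1\psi(z)\,dz$ in every $k$-wise independent problem with discount factor $\beta$.*

This argument allows each arm to face its own worst joint law of the others. All these worst cases can in fact occur in a single problem.

**PROPOSITION 3.2.** *Fix $p\in(0,1)$ and put $u=\beta(1-p)$. For each $n\ge0$, let $\nu_n$ be a $(k-1)$-wise independent law on $\{0,1\}^n$ under which each bit has mean $p$. Then*

$$1-\delta_k(\beta)\le(1-u)\sum_{n\ge0}\beta^n\nu_n(0), \tag{3.2}$$

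*where $\nu_n(0)$ is the mass of the zero vector and $\nu_0(0)=1$.*

The construction places each arm's reward on a rare event and perturbs the other arms on that event. Pătraşcu and Thorup (14) use a related perturbation around one distinguished key.

## Section 4. The Best Constants

For $\lambda\ge0$, let $\ell_k(\lambda)$ be the infimum of $P(N=0)$ over all $\mathbf N_0$-valued $N$ whose first $k-1$ moments agree with those of the Poisson law of mean $\lambda$.

**THEOREM 4.1.** *Every $k$-wise independent problem satisfies*

$$R\ge c_kW,\qquad c_k=\int_0^\infty\ell_k(\lambda)\,d\lambda.$$

*No larger constant is valid for all $d$, $K$ and $\beta$. In particular, $c_2=c_3=1/2$ and $c_4=113/144$.*

For $k=2$ and $k=3$, a better guarantee is available without any knowledge of the joint law. With $F_j(0-)=0$ and $\gamma=1-1/e$, put

$$Z_i(m)=\prod_{j<i}F_j(m-)\prod_{j>i}F_j(m),\qquad w_i(m)=\frac{\gamma Z_i(m)}{1-\gamma F_i(m-)Z_i(m)}. \tag{4.1}$$

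**THEOREM 4.2.** *Let the arms be pairwise independent. Draw independent standard exponential variables $\xi_1,\dots,\xi_d$, independently of the arms, and always pull an arm that maximizes $w_i(M_i(T_i(t)))/\xi_i$. The expected reward is at least $(1-1/e)W$. Hence $\Phi\ge(1-1/e)W$.*

Competing exponential clocks are a standard rounding device. We do not claim that $1-1/e$ is the best constant for $\Phi$.

## Section 5. The Rate for a Given Discount Factor

For $\beta\le2/3$, set $\rho=\rho(\beta)=\beta/2$. For $\beta\ge2/3$, let $\rho(\beta)$ be the unique positive root of

$$\rho+\rho^2+2\rho^{3/2}\sqrt{1-\beta}=\beta. \tag{5.1}$$

Both definitions give $\rho(2/3)=1/3$. For example, $\rho(0.9)\approx0.472$ and $\rho(0.99)\approx0.574$. We always have $\rho(\beta)<(\sqrt5-1)/2$, and this bound is the limit as $\beta\uparrow1$.

**THEOREM 5.1.** *Let $\beta\in(0,1)$, $k\ge2$ and $\varepsilon=\min\{1,\,85\sqrt k\,\rho^{k-2}\}$. Then*

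$$\tfrac13\rho^k\le\delta_k(\beta)\le\varepsilon\log(e/\varepsilon). \tag{5.2}$$

*Moreover, for a constant $C(\beta)>0$,*

$$\delta^*_k(\beta)\ge C(\beta)\,\rho^k/k. \tag{5.3}$$

*Consequently,*

$$\lim_{k\to\infty}\delta_k(\beta)^{1/k}=\lim_{k\to\infty}\delta_k^*(\beta)^{1/k}=\rho(\beta).$$

The upper bound rests on an estimate for products that allows any number of factors and unequal marginals.

**PROPOSITION 5.1.** *If $r\ge1$ and $Y_1,\dots,Y_n\in[0,\beta]$ are $r$-wise independent, then*

$$E\prod_jY_j\ge\prod_jEY_j-85\sqrt r\,\rho^{r-1}.$$

Like Gopalan and Yehudayoff (18), we truncate a real-rooted generating function and control the error by an inequality between symmetric polynomials. To reach the exact base, we use quadratic factors together with the next lemma, which loses no exponential factor. We write $[z^l]f$ for the coefficient of $z^l$ in $f$; it is zero if $l<0$.

**LEMMA 5.1.** *Let $q(z)=\prod_j(1+\alpha_jz)$ with real $\alpha_j$, and let $\omega_m=4^m/\binom{2m}{m}$. Then*

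$$[z^{2m}]q^2\le\omega_m\,([z^m]q)^2. \tag{5.4}$$

*If the $\alpha_j$ are bounded, centered, $(l+1)$-wise independent random variables with variances $a_j$, then*

$$E\big|[z^l]q^2\big|\le3\sqrt{l+1}\,\prod_j(1+a_j). \tag{5.5}$$

*Remark 5.1:* The examples for inequality 5.3 have two reward levels and nonincreasing rewards. The bound holds in them even for a player who sees all rewards in advance. For $\beta\le2/3$ they are parity checks on fair bits. For $\beta>2/3$ they use biased bits, with densities given by Taylor coefficients of powers of a Möbius map.

*Remark 5.2:* We do not determine the polynomial factor in $\delta_k(\beta)$ or $\delta_k^*(\beta)$. For fixed $\beta$, Theorem 5.1 places it between constant multiples of $k^{-1}$ and $k^{3/2}$.

## Section 6. The Failure of Optimality

Whittle's formula remains a good lower estimate for the value. In the other direction, its error decays only at the rate of the discount factor.

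**THEOREM 6.1.** *Every $k$-wise independent problem satisfies $\Phi\le W+\beta^{k+1}K$. For any fixed $k$, $\beta$ and $K$, there is a sequence of such problems with $R=W\to0$ and $\Phi\to\beta^{k+1}K$.*

The example uses additive secret sharing, a standard device that ref. 17 applies to prophet inequalities. Thus no fixed order of independence guarantees the index strategy a positive fraction of $\Phi$, although pairwise independence already guarantees it half of $W$.

## Section 7. Proofs

***Proof of Lemma 2.1:*** Drop the subscript $i$. The first identity follows from $\beta^{\sigma(m)}=(1-\beta)\sum_t\beta^t1\{\underline M(t)\le m\}$.

The Lipschitz functions $V(m)$ and $E(X\vee m)$ have the same right derivative and agree for $m\ge K$, so they coincide. By the optimality of $\sigma(m)$,

$$E\sum_t\beta^th(t+1)1\{\underline M(t)>m\}=V(m)-mF(m)=E[X;\,X>m].$$

Also $E\sum_t\beta^th(t+1)=V(0)=EX$. Hence the two sides of the second identity integrate $g$ against the same measure. ∎

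***Proof of Proposition 3.1:*** Put $\sigma_{ij}(m)=\sigma_j(m)$ for $j>i$, and $\sigma_{ij}(m)=\inf\{s:M_j(s)<m\}$ for $j<i$. Then $\prod_{j\ne i}E\beta^{\sigma_{ij}(m)}=Z_i(m)$, with $Z_i$ as in Eq. 4.1.

Fix $i$ and $t$, and let $m=\underline M_i(t)$. While arm $i$ has received at most $t$ pulls, its index is at least $m$. During that time it has priority over any arm $j$ that has received exactly $\sigma_{ij}(m)$ pulls. So the $(t+1)$st pull of arm $i$ occurs no later than time $t+\sum_{j\ne i}\sigma_{ij}(m)$.

Take a regular conditional law of the other index sequences given $\mathcal F_i(\infty)$. Almost surely, under this law they are $(k-1)$-wise independent and have their original marginals. Since $M_j(0)$ is constant, each factor $\beta^{\sigma_{ij}(m)}$ is then either identically $1$ or confined to $[0,\beta]$. Inequality 3.1 and Lemma 2.1 give

$$R\ge\sum_iE\big[X_iZ_i(X_i)\,\psi(Z_i(X_i))\big]=E\big[X^*\psi(Z_I(X^*))\big].$$

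Here $X^*=\max_jX_j$, $I$ is the smallest maximizer, and we used $P(I=i\mid X_i)=Z_i(X_i)$.

Let $\Pi=\prod_jF_j$ be the distribution function of $X^*$. Set $U=\Pi(X^*)$ if $X^*$ is not an atom of $\Pi$. For an atom $m$, the intervals $(F_i(m-)Z_i(m),\,F_i(m)Z_i(m)]$ partition $(\Pi(m-),\Pi(m)]$ and have lengths $P(X^*=m,\,I=i)$. On the event $\{X^*=m,\,I=i\}$, draw $U$ uniformly from the $i$th interval. Then $U$ is uniform on $[0,1]$, $X^*$ is a.s. a nondecreasing function of $U$, and

$$F_I(X^*-)Z_I(X^*)\le U\le Z_I(X^*). \tag{7.1}$$

Two nondecreasing functions of $U$ have nonnegative covariance. Therefore $R\ge E[X^*\psi(U)]\ge W\int_0^1\psi$. ∎

***Proof of Proposition 3.2:*** Fix $d$ and a small $\eta>0$. Under a reference law $P_0$, let $A_1,\dots,A_d,B_1,\dots,B_d$ be independent bits, the $A_i$ of mean $p$ and the $B_i$ of mean $\eta$. Let $1+f_i(A_1,\dots,A_{i-1})$ be the density of $\nu_{i-1}$ relative to the product law. Define

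$$\frac{dP}{dP_0}=1+\sum_{i=1}^df_i\,\frac{B_i-\eta}{1-\eta}\prod_{j\ne i}(1-B_j). \tag{7.2}$$

This equals $1+f_i\ge0$ if $B_i$ is the only nonzero $B$. It equals $1$ if two or more are nonzero, and $1-O(\eta)$ if none is. So it is nonnegative for small $\eta$.

Let $S$ be a set of at most $k$ arms, and average the $i$th term of the sum over the pairs $(A_j,B_j)$ with $j\notin S$. If $i\notin S$, averaging over $B_i$ gives zero. If $i\in S$, at most $k-1$ arguments of $f_i$ are held fixed, and averaging over the rest gives zero. Thus $P$ is a probability law under which the pairs $(A_i,B_i)$ are $k$-wise independent, with their $P_0$ marginals.

On $\{B_i=1\}$, only the $i$th term of the sum survives. Hence, given $A_iB_i=1$, the vector $(A_1,\dots,A_{i-1})$ has density $1+(1-\eta)^{d-1}f_i$. Its law tends to $\nu_{i-1}$ as $\eta\to0$.

Now fix a large $L$. Let arm $i$ reveal $A_i$ at its time $1$ and $B_i$ at its time $L$. Its only nonzero reward is

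$$h_i(L+1)=\frac{1-u}{p\eta\beta^L}\,A_iB_i .$$

Let $\zeta_i$ be the first time at which the arm is known to have no further reward. Thus $\zeta_i=1$ if $A_i=0$, and $\zeta_i=L+B_i$ if $A_i=1$. Any stopping time that collects a positive expected reward is at least $\zeta_i$, so

$$M_i(0)=m_0:=\frac{1-u}{1-E\beta^{\zeta_i}}.$$

As $L\to\infty$, we have $E\beta^{\zeta_i}\to u$ and $m_0\to1$. For $1\le t<\zeta_i$, the choice $\tau=\infty$ gives $M_i(t)\ge(1-u)/(p\beta)>1$. For $t\ge\zeta_i$, the index is $0$.

For large $L$, the index strategy therefore serves arms $1,\dots,d$ in order, each up to its time $\zeta_i$. It follows that

$$W=m_0\big(1-(E\beta^{\zeta_1})^d\big),\qquad R=(1-u)\sum_{i=1}^dE\Big[\prod_{j<i}\beta^{\zeta_j}\,\Big|\,A_iB_i=1\Big].$$

Let $L\to\infty$, then $\eta\to0$, then $d\to\infty$. The ratio $R/W$ tends to the right side of inequality 3.2. ∎

***Proof of Theorem 4.1:*** *The bound.* Adding an independent Poisson variable to $N$ shows that $e^\lambda\ell_k(\lambda)$ is nonincreasing. So $\psi(e^{-\lambda})=e^\lambda\ell_k(\lambda)$, with $\psi(0)=0$, defines a nondecreasing function with values in $[0,1]$ and integral $c_k$.

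To verify inequality 3.1, we may assume $EY_j=e^{-\lambda_j}>0$. Randomize independently for each $j$: set $N_j=0$ with conditional probability $Y_j$, and otherwise draw $N_j$ from the Poisson($\lambda_j$) law conditioned to be positive. The $N_j$ are $(k-1)$-wise independent Poisson variables. Their sum $N$ has the first $k-1$ moments of the Poisson($\sum\lambda_j$) law, and $P(N=0)=E\prod Y_j$. Proposition 3.1 now gives $R\ge c_kW$.

*Sharpness.* In Proposition 3.2, choose each $\nu_n$ to minimize $\nu_n(0)$, so that $\nu_n(0)\le(1-p)^n$. Letting $\beta\uparrow1$ shows that any valid constant is at most

$$p\sum_n\nu_n(0)=\int_0^\infty\nu_{\lfloor\lambda/p\rfloor}(0)\,d\lambda .$$

For $p\le1/2$ the integrand is at most $2e^{-\lambda}$. It thus suffices to show, for each $\lambda>0$, that its upper limit as $p\to0$ is at most $\ell_k(\lambda)$.

Take a law admissible for $\ell_k(\lambda)$. Mix it with an arbitrarily small proportion of the Poisson($\lambda$) law, so that it charges each of $0,\dots,k-1$. Restrict it to $\{0,\dots,n\}$, where $n=\lfloor\lambda/p\rfloor$. As $p\to0$, its moments of orders $0,\dots,k-1$ differ by $o(1)$ from those of the binomial$(n,p)$ law. The Vandermonde matrix is invertible, so changes of size $o(1)$ in the masses at $0,\dots,k-1$ make these moments agree exactly. The masses remain positive.

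Draw $N$ from the resulting law, and set a uniformly chosen set of $N$ of the $n$ bits equal to one. Any $j\le k-1$ given bits are all one with probability $p^j$, so the bits are $(k-1)$-wise independent. This proves the required upper limit.

*The values.* Markov's inequality gives $\ell_3\ge\ell_2\ge(1-\lambda)^+$. For $\lambda\le1$, put mass $\lambda-\lambda^2/(n-1)$ at $1$, mass $\lambda^2/(n(n-1))$ at $n$, and the rest at $0$. Letting $n\to\infty$ gives $\ell_3\le1-\lambda$. By monotonicity, $\ell_2=\ell_3=(1-\lambda)^+$ for all $\lambda$.

For $k=4$, use $1\{N=0\}\ge(1-N)(1-\frac Nn)(1-\frac N{n+1})$, which is an equality on $\{0,1,n,n+1\}$. Taking expectations,

$$\ell_4(\lambda)\ge1-\lambda+\frac{\lambda^2(2n-1-\lambda)}{n(n+1)}.$$

The following laws, with the remaining mass at $0$, attain this bound.

| Range of $\lambda$ | $n$ | Mass at $1$ | Mass at $n$ | Mass at $n+1$ |
|---|---|---|---|---|
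| $[0,1]$ | $2$ | $\lambda-\lambda^2+\lambda^3/2$ | $\lambda^2(1-\lambda)/2$ | $\lambda^3/6$ |
| $[1,2]$ | $3$ | $\lambda(6-4\lambda+\lambda^2)/6$ | $\lambda^2(2-\lambda)/6$ | $\lambda^2(\lambda-1)/12$ |

Since $\ell_4(2)=0$, the function vanishes beyond $2$. Integration gives $c_4=\frac18+\frac{95}{144}=\frac{113}{144}$. ∎

***Proof of Theorem 4.2:*** Each $w_i$ is nondecreasing. By inequality 7.1,

$$\sum_jEw_j(X_j)=E\frac{\gamma}{1-\gamma F_I(X^*-)Z_I(X^*)}\le\int_0^1\frac{\gamma\,dz}{1-\gamma z}=1.$$

Also $Ew_i(X_i)\ge(1-F_i(m-))\,w_i(m)$. Hence, whenever $w_i(m)>0$,

$$\frac{w_i(m)}{w_i(m)+\sum_{j\ne i}Ew_j(X_j)}\ge\frac{w_i(m)}{1+F_i(m-)w_i(m)}=\gamma Z_i(m). \tag{7.3}$$

Fix $i$, $t$ and the paths of all arms. Let $m=\underline M_i(t)$, suppose $w_i(m)>0$, and put $v=\xi_i/w_i(m)$. As in the proof of Proposition 3.1, the $(t+1)$st pull of arm $i$ occurs by time $t+\sum_{j\ne i}\tau_j$, where $\tau_j=\inf\{s:v\,w_j(M_j(s))<\xi_j\}$. Averaging $\beta^{\tau_j}$ over $\xi_j$ and using Jensen's inequality gives

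$$(1-\beta)\sum_s\beta^se^{-vw_j(\underline M_j(s))}\ge e^{-v\bar w_j},\qquad \bar w_j:=(1-\beta)\sum_s\beta^sw_j(\underline M_j(s)).$$

So the average of $\prod_{j\ne i}\beta^{\tau_j}$ over all the clocks is at least $w_i(m)/(w_i(m)+\sum_{j\ne i}\bar w_j)$.

Pairwise independence and Lemma 2.1 give $E[\bar w_j\mid\mathcal F_i(\infty)]=Ew_j(X_j)$. By Jensen's inequality and inequality 7.3, the conditional expected discount on this pull is at least $\beta^t\gamma Z_i(m)$. This is trivially true also when $w_i(m)=0$. By Lemma 2.1, the expected reward is at least $\gamma\sum_iE[X_iZ_i(X_i)]=\gamma W$. Each realization of the clocks defines a strategy, so $\Phi\ge\gamma W$. ∎

***Proof of Lemma 5.1:*** Write $\alpha_S=\prod_{j\in S}\alpha_j$, $e_m=[z^m]q$ and $C_l=[z^l]q^2$. A monomial with $m-j$ squared variables and $2j$ unsquared ones has coefficient $4^j$ in $C_{2m}$. It arises as $\alpha_S\alpha_{S'}$ from $\binom{2j}j$ ordered pairs of $m$-sets. Thus

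$$C_{2m}=\sum_{|S|=|S'|=m}\omega_{m-|S\cap S'|}\,\alpha_S\alpha_{S'}.$$

Let $(x)_i$ denote the rising factorial. Since $\omega_{j-1}/\omega_j=(j-\frac12)/j$, the Chu–Vandermonde identity gives, for $0\le s\le m$,

$$\frac{\omega_{m-s}}{\omega_m}=\frac{(\frac12-m)_s}{(-m)_s}=\sum_{i=0}^s\frac{(-\frac12)_i}{i!\binom mi}\binom si .$$

Substituting $s=|S\cap S'|$, we obtain

$$C_{2m}=\omega_m\sum_{i=0}^m\frac{(-\frac12)_i}{i!\binom mi}\sum_{|J|=i}\Big(\sum_{S\supseteq J,\ |S|=m}\alpha_S\Big)^2.$$

The term $i=0$ is $\omega_me_m^2$, and $(-\frac12)_i<0$ for $i\ge1$. This proves inequality 5.4.

Inequality 5.5 is trivial for $l=0$. Otherwise let $m=\lceil l/2\rceil$ and $v_j=\sum_{|S|=j}\prod_{i\in S}a_i$. The variables are $2m$-wise independent, so $EC_{2j}=Ee_j^2=v_j\ge0$ for $j\le m$.

If $l=2m$, inequality 5.4 gives $|C_l|\le2\omega_me_m^2-C_l$, and so $E|C_l|\le2\omega_mv_m$. If $l=2m-1$, apply inequality 5.4 to $(1\pm z)q(z)$:

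$$C_{2m}\pm2C_{2m-1}+C_{2m-2}\le\omega_m(e_m\pm e_{m-1})^2\le2\omega_m(e_m^2+e_{m-1}^2).$$

This gives $E|C_l|\le\omega_m(v_m+v_{m-1})$. Finally, $\sum_jv_j=\prod_j(1+a_j)$ and $2\omega_m\le4\sqrt m\le3\sqrt{l+1}$. ∎

***Proof of Proposition 5.1:*** *The role of $\rho$.* Consider the quadratic

$$Q(a)=\rho(1+a)(1+a\rho)-\beta(a+\rho).$$

For $\beta\le2/3$ it equals $\rho(1-a)(1-2\rho-\rho a)$, and $\rho\le1/3$. For $\beta\ge2/3$, Eq. 5.1 says that it equals $(\rho a-\sqrt{\rho(1-\beta)})^2$. In the second case $\rho\ge1-\beta$, because the left side of Eq. 5.1, evaluated at $1-\beta$, is $(1-\beta)+3(1-\beta)^2\le\beta$. So in both cases

$$Q\ge0\ \text{ on }[0,1],\qquad Q(a^*)=0\ \text{ for some }a^*\in(0,1]. \tag{7.4}$$

In particular, $Q(1)\ge0$ gives $\beta/2\le\rho$.

*Reduction to bits.* Given the $Y_j$, draw independent bits $x_j$ that vanish with probabilities $Y_j/\beta$. Their unconditional law $\nu$ is $r$-wise independent. Let $p_j=Ex_j$, and let $\pi$ be the product law with these means. We must prove

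$$\beta^n(\pi(0)-\nu(0))\le85\sqrt r\,\rho^{r-1}. \tag{7.5}$$

We use induction on $r$; the case $r=1$ is trivial. If some $p_j=1$, the left side vanishes. If some $p_j\in(\frac12,1)$, condition on $x_j=0$. The other bits are then $(r-1)$-wise independent with the same means, and $\beta(1-p_j)\le\rho$, so the induction hypothesis applies. We may therefore assume $r\ge2$ and $a_j:=p_j/(1-p_j)\le1$ for all $j$.

*A test function.* Put $\alpha_j=(p_j-x_j)/(1-p_j)$. This variable is centered, has variance $a_j$, and equals $a_j$ or $-1$ according as $x_j=0$ or $1$. With $\kappa=(1-\rho)^2/\rho$, define

$$H(z)=\prod_j\big[(1+\alpha_jz)^2-\kappa x_jz\big],\qquad G(x)=\sum_{l=0}^{r-2}\rho^l\,[z^l]H(z).$$

Every factor of $H$ has constant term $1$. So $G$ is a sum of functions of at most $r-2$ bits, and $E_\nu G=E_\pi G$.

Suppose that $N=\sum_jx_j\ge1$. Each factor with $x_j=1$ equals

$$(1-z)^2-\kappa z=(1-z/\rho)(1-\rho z).$$

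Let $q_0(z)=\prod_{j:x_j=0}(1+a_jz)$. Cancel one factor $1-z/\rho$ and expand the remaining $N-1$ such quadratics binomially:

$$G(x)=\rho^{r-2}[z^{r-2}]\frac{H(z)}{1-z/\rho}=\rho^{r-2}\sum_{b=1}^N\binom{N-1}{b-1}(-\kappa)^{b-1}[z^{r-1-b}]\Big((1-\rho z)\big\{(1-z)^{N-b}q_0(z)\big\}^2\Big).$$

The expression in braces equals $q_S(z):=\prod_{j\notin S}(1+\alpha_jz)$ for each of the $\binom Nb$ sets $S$ of $b$ nonzero bits. Since $\binom{N-1}{b-1}\le\binom Nb$, writing $x_S=\prod_{j\in S}x_j$ we get

$$|G|\,1\{x\ne0\}\le\frac{\rho^{r-2}}{\kappa}\sum_{1\le|S|\le r-1}\kappa^{|S|}x_S\Big(\big|[z^{r-1-|S|}]q_S^2\big|+\big|[z^{r-2-|S|}]q_S^2\big|\Big).$$

*Taking expectations.* Given $x_S=1$, the other bits are $(r-|S|)$-wise independent with unchanged means. So inequality 5.5 applies to both coefficients. Also $1/\kappa\le7\rho$, since $\rho<(\sqrt5-1)/2$. Summing over $S$ gives, under either $\nu$ or $\pi$,

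$$E[\,|G|;\,x\ne0\,]\le42\sqrt r\,\rho^{r-1}\,\Gamma,\qquad \Gamma:=\prod_j(1+a_j+\kappa p_j).$$

As $E_\nu G=E_\pi G$, it follows that

$$(\pi(0)-\nu(0))\,G(0)\le84\sqrt r\,\rho^{r-1}\,\Gamma .$$

Let $D=\prod_j(1+a_j\rho)^2$. At $x=0$ the polynomial $H$ has nonnegative coefficients and $H(\rho)=D$. Hence $0\le D-G(0)\le\rho^{r-1}\prod_j(1+a_j)^2$. Since $\pi(0)=\prod_j(1+a_j)^{-1}$,

$$(\pi(0)-\nu(0))(D-G(0))\le\rho^{r-1}\,\Gamma .$$

Adding the last two displays gives $\pi(0)-\nu(0)\le85\sqrt r\,\rho^{r-1}\,\Gamma/D$. Finally, $1+a_j+\kappa p_j=(1+a_j\rho)(1+a_j/\rho)/(1+a_j)$, so property 7.4 yields

$$\frac{\beta^n\Gamma}{D}=\prod_j\frac{\beta(a_j+\rho)}{\rho(1+a_j)(1+a_j\rho)}\le1 .$$

This proves inequality 7.5. ∎

***Proof of Theorem 5.1:*** *The upper bound.* By Proposition 5.1 with $r=k-1$, inequality 3.1 holds for $\psi(z)=(1-\varepsilon/z)^+$. Its integral over $[0,1]$ is $1-\varepsilon\log(e/\varepsilon)$. Apply Proposition 3.1.

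*The extremal laws.* Take $a=a^*$ from property 7.4, and put

$$p=\frac a{1+a},\qquad u=\beta(1-p),\qquad \chi(z)=\frac{z+a}{1+az},$$

with $\chi\equiv1$ if $a=1$. Then $\chi$ is analytic on the closed unit disk and has modulus one on its boundary. The equation $Q(a)=0$ says that $u\chi(\rho)=\rho$. For $x\in\{0,1\}^n$ with $N$ nonzero bits, define

$$g_{n,k}(x)=(-1)^N\,[z^{n-k}]\,\chi(z)^{n-N}.$$

This vanishes if $n<k$, and Cauchy's estimate gives $|g_{n,k}|\le1$.

Let $\pi$ be the product law with means $p$. Averaging over one bit replaces its factor, $\chi(z)$ or $-1$, by $(1-p)\chi(z)-p$, which vanishes at $z=0$. So averaging over any $n-k+1$ bits annihilates $g_{n,k}$. It follows that both $(1\pm g_{n,k})\pi$ are $(k-1)$-wise independent laws with means $p$.

Put $\Delta_{n,k}=\beta^n\pi(0)g_{n,k}(0)=u^n[z^{n-k}]\chi^n$. Summing a geometric series under Cauchy's integral gives

$$\sum_{n\ge0}\Delta_{n,k}=\frac1{2\pi i}\oint_{|z|=1}\frac{z^k\,dz}{z-u\chi(z)}=\frac{\rho^k}{1-u\chi'(\rho)}. \tag{7.6}$$

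Indeed, by Rouché's theorem the denominator has exactly one zero in the disk, and that zero is $\rho$. Moreover, $\chi'(\rho)=(1-a^2)/(1+a\rho)^2$ lies in $[1-2p,1]\subset[0,1]$, and $p\le1-u$. Hence

$$0<1-u\chi'(\rho)\le\min\{1,\,3(1-u)\}. \tag{7.7}$$

*The index strategy.* Apply Proposition 3.2 with $\nu_n=(1-g_{n,k})\pi$. By Eq. 7.6 and inequality 7.7,

$$\delta_k(\beta)\ge(1-u)\sum_n\Delta_{n,k}\ge\rho^k/3 .$$

*Arbitrary strategies.* The same two relations give $\sum_n\Delta_{n,k+1}\ge\rho^{k+1}$, while $|\Delta_{n,k+1}|\le\beta^n$. Let $n_0$ be the least integer with $\beta^{n_0}/(1-\beta)\le\rho^{k+1}/2$. For fixed $\beta$ we have $n_0=O(k)$, and some $n<n_0$ satisfies

$$\Delta_{n,k+1}\ge\frac{\rho^{k+1}}{2n_0}.$$

For this $n$, draw $(A_1,\dots,A_n)$ from the $k$-wise independent law $(1+g_{n,k+1})\pi$. Let the first pull of arm $i$ pay $1-\beta$ and reveal $A_i$. Let each later pull pay $(1-\beta)A_i$. Then $M_i(0)=1$, and $M_i(t)=A_i$ for $t\ge1$. Thus $F_i=u$ on $[0,1)$, and $W=1-u^n$.

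Any sequence of pulls earns at most $1$, and at most $1-\beta^n$ if all the $A_i$ vanish. Therefore

$$\Phi\le1-\beta^nP(A_1=\dots=A_n=0)=W-\Delta_{n,k+1}.$$

Since $0<W\le1$, inequality 5.3 follows. The limits follow from inequalities 5.2 and 5.3 and from $\delta_k^*\le\delta_k$. ∎

***Proof of Theorem 6.1:*** *The bound.* A strategy is specified by an $\mathcal F(s)$-measurable choice of arm at each $s\in\mathbf N_0^d$. The $\sigma$-field $\mathcal F(s)$ is the pullback of $\bigotimes_i\mathcal F_i(s_i)$ under the diagonal map $\Omega\to\Omega^d$. So the choices factor through this map, and they define a strategy for independent copies of the arms.

The reward at time $t$ is a sum, over points $s$ with $\sum_is_i=t$, of $\bigotimes_i\mathcal F_i(s_i)$-measurable terms. For $t\le k$, at most $k$ of these $\sigma$-fields are nontrivial, so each term has the same expectation in the two models. By result (*ii*) of Section 2, times $0,\dots,k$ contribute at most $W$. Later times contribute at most $\beta^{k+1}K$.

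*The example.* Let $U_1,\dots,U_k$ be independent and uniform on $(\mathbf Z/L\mathbf Z)^n$. Let $A_j$ indicate that the $j$th coordinate of their sum is zero. Take $k$ arms that pay nothing and reveal $U_1,\dots,U_k$, respectively, at their first pulls. Take $n$ further arms; the $j$th pays nothing and reveals $A_j$ at its first pull, and pays $K(1-\beta)A_j$ at each later pull. The sum is uniform and independent of any $k-1$ summands, so the problem is $k$-wise independent.

The last $n$ arms are mutually independent, and the first $k$ have index zero throughout. Hence

$$R=W\le\max_iM_i(0)\le\frac{K}{L(1-\beta)}.$$

A player can instead pull each of the first $k$ arms once, and then stay with an arm that has $A_j=1$ if one exists. This earns $\beta^{k+1}K\,[1-(1-1/L)^n]$ in expectation. Take $n=L^2$ and let $L\to\infty$. ∎

---

1. Gittins, J. C. (1979) *J. R. Stat. Soc. B* **41**, 148–164.
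2. Whittle, P. (1980) *J. R. Stat. Soc. B* **42**, 143–149.
3. Varaiya, P., Walrand, J. & Buyukkoc, C. (1985) *IEEE Trans. Autom. Control* **AC-30**, 426–439.
4. Mandelbaum, A. (1986) *Probab. Theory Rel. Fields* **71**, 129–147.
5. El Karoui, N. & Karatzas, I. (1993) *Proc. Natl. Acad. Sci. USA* **90**, 1232–1236.
6. El Karoui, N. & Karatzas, I. (1997) *Comput. Appl. Math.* **16**, 117–151.
7. Wang, C. (2023) arXiv:2312.09350.
8. Even, G., Goldreich, O., Luby, M., Nisan, N. & Veličković, B. (1998) *Random Struct. Algorithms* **13**, 1–16.
9. Benjamini, I., Gurel-Gurevich, O. & Peled, R. (2012) arXiv:1201.3261.
10. Peled, R., Yadin, A. & Yehudayoff, A. (2008) arXiv:0801.0059.
11. Berend, D., Ernst, P. A., Kontorovich, A. & Kumar, R. (2024) arXiv:2407.18688.
12. Broder, A. Z., Charikar, M., Frieze, A. M. & Mitzenmacher, M. (2000) *J. Comput. Syst. Sci.* **60**, 630–659.
13. Indyk, P. (2001) *J. Algorithms* **38**, 84–90.
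14. Pătraşcu, M. & Thorup, M. (2013) arXiv:1302.5127.
15. Caragiannis, I., Gravin, N., Lu, P. & Wang, Z. (2021) in *Proceedings of the Conference on Web and Internet Economics (WINE 2021)*.
16. Gupta, A., Hu, J., Kehne, G. & Levin, R. (2024) arXiv:2406.15876.
17. Abdallah, S. & Wajc, D. (2026) arXiv:2612.01408.
18. Gopalan, P. & Yehudayoff, A. (2014) arXiv:1402.3543.
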